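# Relaying Simultaneous Multicasts Without Cross-Reception: The Symmetric Gaussian Sum Capacity at High Source–Relay SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sources multicast independent messages to two receivers through a relay that has a message of its own. Each receiver hears only one source directly. For the symmetric Gaussian version of this compound multiple access channel with a relay (cMACr), the trade-off between the sum rate of the sources and the rate of the relay is determined to within $1/(2\log_2\mathrm{SNR})+2\,\mathrm{SNR}^{-1/5}$ bit per source. Here $\mathrm{SNR}\ge2$ refers to the source–relay links, and the gap does not depend on the other links. In the coding scheme, the relay decodes only a sum of lattice points and yet transmits coherently with both sources. The converse holds for arbitrary codes, and on some families of channels it improves the cut-set bound by a non-vanishing amount. For unequal source rates $R_1,R_2\ge2$ on the same symmetric channel, the scheme comes within $0.03+2^{1-\min\{R_1,R_2\}}$ bit per source of the outer bound. Discrete counterexamples show that the earlier outer bound for this network, and the capacity result derived from it for orthogonal source–relay channels, do not hold in general.

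## I. Introduction

Suppose that two broadcast towers stand on opposite sides of a ridge, and that listeners in both valleys want both programs. A relay on the ridge can help in two ways. It can forward a single function of the two programs, since each valley already hears one of them. It can also align its waveform with those of the towers, so that the signals add coherently. The first method spares the relay from decoding both programs, while the second appears to require it.

This network is the *compound multiple access channel with a relay* (cMACr) without cross-reception, studied by Gündüz, Simeone, Goldsmith, Poor and Shamai [1], [2]. They derived inner bounds from the decode-and-forward (DF) and compress-and-forward (CF) strategies of [3]. They also stated an outer bound that differs from DF only by the sum-rate constraint at the relay. In the Gaussian case, [1] observes a constant gap between the bounds at high power. The lattice scheme of [2] removes the sum-rate constraint but gives up the coherent gain. Noisy network coding [4] comes within a constant of the cut-set bound, also with independent inputs.

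Decoding a sum of lattice codewords goes back to [5]–[7], and recovery of the real sum is used in [8]. Song and Devroye [9] forward a re-encoded sum in the multiple access relay channel. Nokleby and Aazhang [10] obtain a coherent gain in compute-and-forward by letting the transmitters decode one another. For a Gaussian relay channel with one source, the cut-set bound is known to be loose [11].

We close the gap for the symmetric Gaussian cMACr as the source–relay SNR grows. Our main result, Theorem V.1, describes the achievable pairs of source sum rate and relay rate, with an explicit error that is uniform in the remaining parameters. It therefore covers the regime in which both hops limit the rate, where coherence has a price and the cut-set bound is not asymptotically tight. Two new bounds are needed. In the inner bound, the relay filters the decoded lattice sums so that its signal is correlated with both sources while the signals at both receivers stay white. The outer bound applies the entropy power inequality (EPI) over a range of noise levels. We cannot rely on the general outer bound of [1], because we show that it fails on some discrete channels.

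Section II describes the model, and Section III gives the counterexamples. The new bounds are proved in Section IV and compared in Section V, which also contains numerical examples. Section VI lists what remains open.

## II. System Model

A cMACr is a memoryless channel $p(y_1,y_2,y_3|x_1,x_2,x_3)$. Source $j\in\{1,2\}$ sends $X_j$, the full-duplex relay sends $X_3$ and observes $Y_3$, and receiver $k\in\{1,2\}$ observes $Y_k$. The messages $W_1,W_2,W_3$ are independent, and $W_j$ is uniform on a set of size $2^{nR_j}$.

**Definition II.1.** In a code of length $n$, the input $X_j^n$ is a function of $W_j$ for $j=1,2$, and $X_{3i}$ is a function of $(W_3,Y_3^{i-1})$. Each receiver estimates all three messages from its own output. A rate triplet is *achievable* if the average error probability can be made to vanish as $n\to\infty$. The *capacity region* $\mathcal C$ is the closure of the set of achievable triplets.

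The channel has *no cross-reception* if the law of $Y_k$ depends only on $(X_k,X_3)$, for $k=1,2$. The Gaussian channel of this kind is
$$
Y_k=a_kX_k+bX_3+Z_k\quad(k=1,2),\qquad Y_3=g_1X_1+g_2X_2+Z_3. \tag{1}
$$
The gains are positive, the noises are independent standard normal variables, and $\frac1n\sum_iE[X_{ji}^2]\le1$ for $j=1,2,3$. In the notation of [1], $a_j^2=P_j$, $b^2=\eta^2P_3$ and $g_j^2=\gamma^2P_j$.

**Definition II.2.** The channel (1) is *symmetric* if $a_1=a_2=a$ and $g_1=g_2=g$. In that case,
$$
\mathcal C_{\rm s}=\{(R,R_3):(R,R,R_3)\in\mathcal C\}.
$$

Symmetry corresponds to $P_1=P_2$ in [1]. By time sharing, $\mathcal C_{\rm s}$ is also the set of pairs $((R_1+R_2)/2,R_3)$ with $(R_1,R_2,R_3)\in\mathcal C$. It thus determines the sum capacity.

Logarithms are binary, $C(x)=\frac12\log(1+x)$ and $x^+=\max\{x,0\}$. The letters $Z,Z',Z''$ denote independent standard normal vectors of the appropriate dimension.

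## III. A Discrete cMACr That Exceeds the Earlier Outer Bound

According to [1, Prop. IV.3] and [2, Prop. 4.3], every triplet that is achievable without cross-reception satisfies, among other constraints,
$$
R_1\le I(X_1;Y_3|U_1,X_2,X_3,Q), \tag{2a}
$$
$$
R_1+R_2+R_3\le I(X_k,X_3;Y_k|Q),\quad k=1,2, \tag{2b}
$$
for some distribution $p(q)p(x_1,u_1|q)p(x_2,u_2|q)p(x_3|u_1,u_2,q)$. The DF region also satisfies (2). Our counterexample uses the index function, a standard example of the benefit of interaction in communication complexity [12].

Let $X_1=(A_1,B_1)$, where $A_1,B_1\in\{0,1\}^2$ have entries indexed by $0$ and $1$. Let $X_2=(A_2,B_2)$ be a pair of bits. The relay sends $X_3=(J,K,D,M_1,M_2)$, where $M_2\in\{0,1\}^2$ and the other components are bits. The receivers observe
$$
Y_1=(A_1,M_1)\ \text{ if }D=A_1[K],\qquad Y_2=(A_2,M_2)\ \text{ if }K=A_2 .
$$
When its condition fails, an output is uniform on $\{0,1\}^3$, independently of everything else. For the relay output we take either
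$$
\text{(i)}\ \ Y_3=(A_1,B_1[B_2],B_2)\qquad\text{or}\qquad\text{(ii)}\ \ Y_3=(A_1,B_1[J],B_2).
$$

**Proposition III.1.** *For both channels, $(2-\epsilon,1-\epsilon,0)$ is achievable for every $\epsilon\in(0,1)$. If $\epsilon$ is small enough, no distribution of the above form satisfies (2) for this triplet.*

*Proof.* Source $j$ places its message in $A_j(t)$ for $3\le t\le n-1$, and sets $A_j(t)=0$ for all other $t$. Source 1 sends $B_1(t)=A_1(t+1)$. In case (i), source 2 sends $B_2(t)=A_2(t+1)$. In case (ii), it sends $B_2(t)=A_2(t+2)$, which allows the relay to choose $J(t)=A_2(t+1)$.

In both cases the relay knows $A_2(t)$, $A_1(t)[A_2(t)]$ and $A_1(t-1)$ before time $t$. It sends
$$
K=M_1=A_2(t),\qquad D=A_1(t)[A_2(t)],\qquad M_2=A_1(t-1).
$$
Both receivers then obtain the $2(n-3)$ bits of $W_1$ and the $n-3$ bits of $W_2$ without error.

Now suppose that (2b) holds. We write $o(1)$ for terms that vanish with $\epsilon$, uniformly over the distribution. Let $p_k$ be the probability that the condition of receiver $k$ fails. Then (2b) reads $H(Y_k|Q)-3p_k\ge3-2\epsilon$, so $p_k\le2\epsilon/3$.

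The first bit of $Y_2$ has entropy at least $1-2\epsilon$ given $Q$, and it differs from $A_2$ with probability at most $p_2$. Hence $H(A_2|Q)\ge1-o(1)$. It follows that both values of $A_2$ have conditional probability at least $1/4$, outside a set of $q$ of probability $o(1)$.

Given $(U_1,Q)$, the variable $A_1$ is independent of $(X_2,X_3)$. Moreover, $D=A_1[A_2]$ with probability at least $1-p_1-p_2$. Fano's inequality gives
$$
H(A_1[A_2]\,|\,A_2,U_1,Q)=H(A_1[A_2]\,|\,A_2,U_1,Q,D)=o(1).
$$
Since $A_2$ is independent of $(A_1,U_1)$ given $Q$, the left side equals
$$
\sum_q p(q)\sum_{i=0}^1\Pr(A_2=i|q)\,H(A_1[i]\,|\,U_1,Q=q).
$$
Therefore $H(A_1|U_1,Q)=o(1)$. Given $X_2$, the output $Y_3$ contains only one bit besides $A_1$. The right side of (2a) is thus at most $1+o(1)$, which is less than $2-\epsilon$. ∎

**Remark III.1.** The three outputs are independent given the inputs, so the failure is not caused by correlated noise. In (i), $Y_3$ does not depend on $X_3$, as in the Gaussian model. In (ii), $Y_3$ splits into a function of $(X_1,X_3)$ and a function of $X_2$. This channel belongs to the orthogonal class for which [1, Remark IV.2] states that DF is optimal, so that statement fails as well. The DF inner bound is not affected.

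## IV. Inner and Outer Bounds for the Gaussian cMACr

We begin with the inner bound. The parameter $\alpha$ is the fraction of source power spent on new lattice points. The parameter $\beta$ is the fraction of relay power not used for coherent transmission.

**Proposition IV.1.** *Consider the symmetric channel. Let $\alpha,\beta\in(0,1]$, $s=\alpha g^2$ and*
$$
\delta=C\!\left(\tfrac1{1+2s}\right)=C(s)-\tfrac12\log\left(\tfrac12+s\right).
$$
*Suppose that $R_1,R_2>2\delta$ and $R_3\ge0$ satisfy, for $j=1,2$,*
$$
R_j\le C(\alpha g^2), \tag{3a}
$$
$$
R_1+R_2\le C(\alpha g^2)+C(1+\alpha a^2), \tag{3b}
$$
$$
R_j+R_3\le C(\beta b^2), \tag{3c}
$$
$$
R_1+R_2+R_3\le C\!\left(a^2+b^2+ab\sqrt{2(1-\alpha)(1-\beta)}\right). \tag{3d}
$$
*Then $(R_1-2\delta,R_2-2\delta,R_3)\in\mathcal C$.*

The proof uses the known rate for decoding a lattice sum [5]–[8]. We derive the form that we need.

**Lemma IV.1.** *Let $s>1/2$. There are finite sets $\mathcal L_1,\mathcal L_2\subset\mathbb R^m$ with $\frac1m\log|\mathcal L_j|\to\frac12\log(\frac12+s)$ as $m\to\infty$, such that independent uniform $\xi_j\in\mathcal L_j$ have the following properties.*

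1. *$E\xi_j=0$, $E\|\xi_j\|^2\le m$ and $\|\xi_j\|\le2\sqrt m$.*
2. *With vanishing error probability, $\xi_1+\xi_2$ can be decoded from $\sqrt s(\xi_1+\xi_2)+Z$, and $\xi_j$ can be decoded from $\sqrt s\,\xi_j+Z$.*

*Proof.* Start with independent $\xi_1,\xi_2$ that are uniform on the centered ball $\mathcal B$ of radius $\sqrt m$. Put $S=\xi_1+\xi_2$ and $\tilde S=\frac{2\sqrt s}{1+2s}(\sqrt sS+Z)$. Then $\|S-\tilde S\|^2/m\to2/(1+2s)$ in probability. Hence $S-\tilde S$ lies, with probability tending to one, in a centered ball $\mathcal B'$ of squared radius $m(2/(1+2s)+o(1))$.

Let $\nu=m\operatorname{vol}\mathcal B'$. By Siegel's theorem [13], there is a random lattice $\Lambda$ of covolume $\nu$ whose expected number of nonzero points in any bounded Borel set is the volume of that set divided by $\nu$. Take $\Lambda$ independent of everything else. Given $\Lambda$ and the cosets $\xi_j+\Lambda$, the vectors $\xi_j$ are independent and uniform on $\mathcal L_j=(\xi_j+\Lambda)\cap\mathcal B$. The decoder looks for a unique point of the known coset $S+\Lambda$ in $\tilde S+\mathcal B'$. Its average error probability is at most $o(1)+1/m$.

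Put $\ell=\operatorname{vol}\mathcal B/\nu$, so that $\frac1m\log\ell\to\frac12\log(\frac12+s)$. Siegel's theorem gives $E|\mathcal L_j|=1+\ell$. On a fundamental cell, the coset of $\xi_j$ has density $|\mathcal L_j|/\operatorname{vol}\mathcal B$, so $\Pr(|\mathcal L_j|\le\ell/m)\le1/m$. By Markov's inequality, we can fix a lattice and two cosets with vanishing error probability and $\ell/m\le|\mathcal L_j|\le m(1+\ell)$. Subtracting the means gives property 1. Finally, $\xi_1$ is decoded from $\sqrt s\,\xi_1+Z$ by adding an independently drawn $\sqrt s\,\xi_2$ and decoding the sum, and likewise for $\xi_2$. ∎

We also use the Gaussian maximum entropy bound in the following form. If $X\in\mathbb R^d$ can be estimated from $O$ with mean squared error at most $de$, and $Z$ is independent of $(X,O)$, then
$$
I(X;\sqrt\mu X+Z\,|\,O)\le d\,C(\mu e). \tag{4}
$$

*Proof of Proposition IV.1.* The hypotheses give $C(s)>\delta$, so $s>1/2$ and Lemma IV.1 applies.

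*1) Inner code.* Define
$$
c_0=a\sqrt\alpha,\qquad c_2=b\sqrt{(1-\beta)/2},\qquad c_1=a\sqrt{1-\alpha}+c_2,
$$
and choose $\phi\in[0,\pi/2)$ such that
$$
(c_1^2+c_2^2)\sin\phi=c_0c_1\cos\phi. \tag{5}
$$
A frame consists of $T$ blocks of $m$ channel uses. For each frame, source $j$ selects $\Xi_j=(\xi_j(1),\dots,\xi_j(T))\in\mathcal L_j^T$, and the relay selects $V=(V(1),\dots,V(T))\in\mathbb R^{mT}$. Starting from $U_j(1)=0$, source $j$ sends and updates
$$
X_j(t)=\sqrt\alpha\,\xi_j(t)+\sqrt{1-\alpha}\,U_j(t),\qquad
U_j(t+1)=\xi_j(t)\cos\phi-U_j(t)\sin\phi. \tag{6}
$$

The sum $U=U_1+U_2$ obeys the same recursion, driven by $S(t)=\xi_1(t)+\xi_2(t)$. Before block $t$, the relay computes $\hat U(t)$ from its estimates $\hat S(1),\dots,\hat S(t-1)$, and it sends
$$
X_3(t)=\sqrt{(1-\beta)/2}\;\hat U(t)+\sqrt\beta\,V(t).
$$
After the block, it subtracts $g\sqrt{1-\alpha}\,\hat U(t)$ from $Y_3(t)$ and decodes $\hat S(t)\in\mathcal L_1+\mathcal L_2$. If the earlier estimates are correct, the decoder sees $\sqrt sS(t)+Z_3(t)$. Thus $\Pr(\hat S\ne S)\to0$ as $m\to\infty$ with $T$ fixed.

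*2) Outer code.* Successive frames form a memoryless cMACr with inputs $\Xi_1,\Xi_2,V$ and outputs $Y_1,Y_2,\hat S$. We take the inputs independent, with $\Xi_j$ uniform and $V$ standard normal, and write $\Xi=(\Xi_1,\Xi_2)$. By noisy network coding [4, Thm. 1], with $\hat S$ as the relay's description, rates $r_1,r_2,r_3$ per frame are achievable if
$$
\sum_{j\in\mathcal I}r_j<I(\Xi_{\mathcal I};\hat S,Y_k|\Xi_{\mathcal I^c},V)\qquad(\mathcal I\neq\emptyset), \tag{7a}
$$
$$
\sum_{j\in\mathcal I}r_j+r_3<I(\Xi_{\mathcal I},V;Y_k|\Xi_{\mathcal I^c})-H(\hat S|\Xi,V,Y_k) \tag{7b}
$$
for $k=1,2$ and $\mathcal I\subseteq\{1,2\}$. Continuous variables are handled by the usual discretization [14].

By (6) and induction, $E\|U_j(t)\|^2\le m$. The sources therefore have power at most $1$. Since $\|\hat S(t)\|\le4\sqrt m$, the relay has power at most $1+o(1)$. The limiting inequalities verified below are strict and continuous in the gains, so we may reduce the gains slightly to obtain a fixed power margin. Under the random outer code, a node then exceeds its energy budget with vanishing probability, and it falls silent if it is about to do so.

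The error $\hat S-S$ takes $2^{O(m)}$ values and is zero with probability tending to one, so its entropy is $o(m)$. This bounds the last term of (7b). Given the error, the actual outputs and those of an error-free relay determine each other. We may therefore evaluate (7) with $\hat S=S$, at a cost of $o(m)$. By symmetry it suffices to treat $k=1$, where
$$
Y_1(t)=F(t)+b\sqrt\beta\,V(t)+Z_1(t),\qquad F(t)=c_0\xi_1(t)+c_1U_1(t)+c_2U_2(t).
$$

*3) Cuts with at most one source.* For $|\mathcal I|=1$, the right side of (7a) is $H(\Xi_j)=mT(C(s)-\delta)+o(m)$. For every $\mathcal I$, the mutual information in (7b) is at least $I(V;Y_1|\Xi)=mT\,C(\beta b^2)$. By (3a), (3c) and $R_j>2\delta$, the claimed triplet satisfies these constraints strictly.

*4) Constraint (7a) with both sources.* From $S$, $V$, $Y_1$ and $\xi_1(1),\dots,\xi_1(t-1)$, one can form $O=c_0\xi_1(t)+Z_1(t)$. The estimate $(S(t)+c_0O)/(2+c_0^2)$ of $\xi_1(t)$ has mean squared error at most $m/(2+c_0^2)$.

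If $c_0^2\ge s$, then $\xi_1(t)$ is decodable from $O$. Otherwise, it is decodable once $\sqrt{s-c_0^2}\,\xi_1(t)+Z'$ is also observed. Fano's inequality and (4) give
$$
H(\xi_1(t)|S(t),O)\le m\,[C(1+s)-C(1+c_0^2)]^++o(m).
$$
By the chain rule,
$$
\tfrac1{mT}I(\Xi;S,Y_1|V)\ge2C(s)-2\delta-[C(1+s)-C(1+\alpha a^2)]^+-o(1).
$$
We have $C(1+s)<C(s)+2\delta$, because $1+\frac1{1+s}<(1+\frac1{1+2s})^2$. By (3a) and (3b), the limit of the right side exceeds $R_1+R_2-4\delta$.

*5) Constraint (7b) with both sources.* Write $F=\mathbf B\,\Xi$, where $\mathbf B$ is a real $T\times2T$ matrix acting on blocks. To find $\mathbf B\mathbf B^{\mathsf T}$, run (6) with independent standard normal scalars in place of the $\xi_j(t)$ and of the initial states $U_j(1)$. Every $U_j(t)$ then has variance one, and $F(t)$ has variance $c^2=c_0^2+c_1^2+c_2^2$. For $i\ge1$, (5) gives
$$
\operatorname{Cov}(F(t),F(t+i))=(-\sin\phi)^{i-1}\left[c_0c_1\cos\phi-(c_1^2+c_2^2)\sin\phi\right]=0 .
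$$
The initial states contribute $v_t(c_1U_1(1)+c_2U_2(1))$ to $F(t)$, where $v_t=(-\sin\phi)^{t-1}$. Removing this contribution yields
$$
\mathbf B\mathbf B^{\mathsf T}=c^2\mathbf I-(c_1^2+c_2^2)vv^{\mathsf T}. \tag{8}
$$

Let $\mu=\min\{s,c^2/(1+\beta b^2)\}$. Project $Y_1$ onto the orthogonal complement of $v$, treat $V$ as noise, rescale, and add noise if necessary. By (8), this produces $O=\sqrt\mu\,\mathbf A\Xi+Z$, where $\mathbf A$ has $T-1$ orthonormal rows. Let the $T+1$ rows of $\mathbf A'$ complete them to an orthonormal basis, and put
$$
O'=\sqrt{s-\mu}\,\mathbf A\Xi+Z',\qquad O''=\sqrt s\,\mathbf A'\Xi+Z''.
$$
From $(O,O',O'')$ one can form $\sqrt s\,\Xi$ plus standard normal noise, and hence decode $\Xi$.

Each block of $\mathbf A\Xi$ and $\mathbf A'\Xi$ has expected energy at most $m$. The estimate $\frac{\sqrt\mu}{1+\mu}O$ of $\mathbf A\Xi$ therefore has mean squared error at most $1/(1+\mu)$ per coordinate. By Fano's inequality and (4),
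$$
\begin{aligned}
H(\Xi|O)&\le I(\Xi;O'|O)+I(\Xi;O''|O,O')+o(m)\\
&\le m(T-1)\big(C(s)-C(\mu)\big)+m(T+1)C(s)+o(m).
\end{aligned}
$$
Since $H(\Xi)=2mT(C(s)-\delta)+o(m)$, we obtain
$$
\tfrac1{mT}I(\Xi,V;Y_1)\ge C(\beta b^2)+\tfrac{T-1}{T}C(\mu)-2\delta-o(1).
$$
As $m\to\infty$ and then $T\to\infty$, the right side tends to
$$
\min\{C(\beta b^2)+C(s),\ C(c^2+\beta b^2)\}-2\delta .
$$
The first term of the minimum is at least $R_1+R_2+R_3$ by (3a) and (3c). The second is the right side of (3d). The limit thus exceeds $R_1+R_2+R_3-4\delta$, as required. ∎

**Remark IV.1.** An outer code over frames of linear relaying was used in [15], where the relay filters its noisy observations. Here it filters decoded sums and forwards no noise. Simply repeating the previous lattice point, which is the choice $\phi=0$, would in general color the received signal and lose sum rate. Condition (5) removes this loss at both receivers.

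We turn to the outer bound, which does not require symmetry. Inequalities (9) are of cut-set type. The new constraint is (10).

**Proposition IV.2.** *Let $(R_1,R_2,R_3)\in\mathcal C$ for the channel (1), and put $\Gamma=g_1^2+g_2^2$. There are $\rho_1,\rho_2$ with $\rho_1^2+\rho_2^2\le1$ such that, for $\{j,k\}=\{1,2\}$ and with $0/0=0$,*
$$
R_3\le C\big(b^2(1-\rho_1^2-\rho_2^2)\big), \tag{9a}
$$
$$
R_j+R_3\le C\big(b^2(1-\rho_k^2)\big), \tag{9b}
$$
$$
R_1+R_2+R_3\le C(a_k^2+b^2+2a_kb\rho_k), \tag{9c}
$$
$$
R_j\le C\Big(g_j^2\big(1-\tfrac{\rho_j^2}{1-\rho_k^2}\big)\Big), \tag{9d}
$$
$$
R_1+R_2\le C\big(\Gamma+a_k^2(1+g_j^2)\big), \tag{9e}
$$
*and, for every integer $L\ge1$,*
$$
\big(2^{2R_1}+2^{2R_2}\big)^{L+1}\le\big(1+\Gamma-(g_1\rho_1+g_2\rho_2)^2\big)^{L}\,\big(\Gamma+2^{L+1}\big). \tag{10}
$$

*Proof.* Take a sequence of codes with vanishing error probability. For each code, average the covariance matrix of $(X_{1i},X_{2i},X_{3i})$ over $i$, and raise its diagonal entries to one. The result $\Sigma$ dominates the average in the semidefinite order and has $\Sigma_{12}=0$. Set $\rho_j=\Sigma_{j3}$. Since $\Sigma\succeq0$, we have $\rho_1^2+\rho_2^2\le1$.

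Let $Y=\lambda^{\mathsf T}X+Z$ be one of the outputs, and let $X_{\mathcal I}$ be a set of inputs. The maximum entropy bound and concavity give
$$
\tfrac1n\sum_i\big[h(Y_i|X_{\mathcal I,i})-h(Z_i)\big]\le C(\sigma^2), \tag{11}
$$
where $\sigma^2$ is the error in linearly estimating $\lambda^{\mathsf T}X$ from $X_{\mathcal I}$ under $\Sigma$. Apply Fano's inequality and (11) at receiver $k$, conditioning on $(W_1,W_2)$, on $W_k$, and on nothing. This gives (9a), (9b) and (9c), respectively, up to $o(1)$.

The sequence $Y_k^n$ is a function of $(Y_3^n,W_k,W_3)$ and the independent noise $Z_k^n$. Hence
$$
nR_j-o(n)\le I(W_j;Y_3^n|W_k,W_3)=I(X_j^n;g_jX_j^n+Z_3^n). \tag{12}
$$
Because $X_{3i}$ is a function of $(Y_3^{i-1},W_3)$, the chain rule and (11) with $\mathcal I=\{k,3\}$ give (9d). The sequence $Y_k^n$ is also a function of $(Y_3^n,a_kX_k^n+Z_k^n,W_3)$. The log-determinant bound for these two observations is (9e).

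For (10), let $N(X)=2^{2h(X)/n}/(2\pi e)$ denote entropy power in $\mathbb R^n$, and define
$$
N_j(t)=N(g_jX_j^n+\sqrt t\,Z),\qquad N_{12}(t)=N(g_1X_1^n+g_2X_2^n+\sqrt t\,Z).
$$
Put $\Phi(t)=N_1(t)+N_2(t)$. By (12) and the power constraints,
$$
\Phi(1)\ge2^{2R_1}+2^{2R_2}-o(1),\qquad\Phi(t)\le\Gamma+2t. \tag{13}
$$
Since $Y_3^n$ is independent of $W_3$, we have $h(Y_3^n)=\sum_ih(Y_{3i}|Y_3^{i-1},W_3)\le\sum_ih(Y_{3i}|X_{3i})$. Then (11) gives
$$
N_{12}(1)\le1+\Gamma-(g_1\rho_1+g_2\rho_2)^2. \tag{14}
$$

Next, observe that
$$
\tfrac n2\log\frac{N_{12}(t)}{N_k(t)}=I\big(X_j^n;\,g_1X_1^n+g_2X_2^n+\sqrt t\,Z\big).
$$
By data processing, this is non-increasing in $t$ (the submodularity of the entropy of sums [16]). Thus $\Phi(t)/N_{12}(t)$ is non-decreasing. The EPI [14], $N(X+X')\ge N(X)+N(X')$ for independent vectors, gives $N_{12}(2t)\ge\Phi(t)$. Consequently, for $t\ge1$,
$$
\frac{\Phi(1)}{N_{12}(1)}\le\frac{\Phi(2t)}{N_{12}(2t)}\le\frac{\Phi(2t)}{\Phi(t)} .
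$$
Multiplying these inequalities for $t=1,2,4,\dots,2^{L-1}$ yields
$$
\Phi(1)^{L+1}\le N_{12}(1)^L\,\Phi(2^L).
$$
With (13) and (14), this is (10) up to $o(1)$.

The right sides of (9) and (10) are upper semicontinuous in $(\rho_1,\rho_2)$ on the unit disk. Passing to convergent subsequences proves the claim for achievable triplets, and then for their limits. ∎

## V. The Symmetric Gaussian Compound MAC with a Relay

We now compare the two bounds. The following lemma makes the choice of $\alpha$ and $\beta$.

**Lemma V.1.** *Consider the symmetric channel. Let $r=\min\{R_1,R_2\}>1$, $R_3\ge0$ and $0\le\rho\le1/\sqrt2$. Suppose that, for $j=1,2$,*
$$
\begin{aligned}
R_j&\le C(g^2(1-2\rho^2)), & R_1+R_2&\le C(g^2)+C(1+a^2),\\
R_j+R_3&\le C(b^2), & R_1+R_2+R_3&\le C(a^2+b^2+2ab\rho).
\end{aligned} \tag{15}
$$
*Then $(R_1-d,R_2-d,R_3)\in\mathcal C$ for $d=1.8\cdot2^{-r}$.*

*Proof.* Put $w=2^{-r}(a+b)$ and
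$$
\alpha_0=\min\{1,w^2/a^2\},\qquad\alpha=\max\{\alpha_0,1-2\rho^2\},\qquad\beta=\min\{1,w^2/b^2\}.
$$
Then (3a) holds. The last inequality of (15) gives
$$
2^{2(R_j+R_3)}\le2^{-2r}\big(1+(a+b)^2\big)\le1+w^2 .
$$
This proves (3c) if $\beta<1$. Together with (3a), it proves (3b) if $\alpha_0<1$. In the remaining cases, (3b) and (3c) are part of (15).

Let $\rho'=\sqrt{(1-\alpha)(1-\beta)/2}$. Since $1-\alpha\ge2\rho^2(1-\alpha_0)$, we have $\rho'\ge\rho(1-\alpha_0-\beta)$. Using $\alpha_0\le w/a$ and $\beta\le w/b$, we find
$$
2ab(\rho-\rho')\le\sqrt2\,w(a+b)\le2\sqrt2\cdot2^{-r}(a^2+b^2).
$$
Thus (3d) is violated by at most $C(2\sqrt2\cdot2^{-r})<2.06\cdot2^{-r}$. It holds after both source rates are lowered by $1.03\cdot2^{-r}$.

Finally, $1+2s\ge2^{2r}\ge2^{r+1}$, so $2\delta\le(\log e)/(1+2s)<0.73\cdot2^{-r}$. The total reduction is less than $d$, and $d<r$. Proposition IV.1 completes the proof. ∎

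Let $\mathcal R^*$ be the set of non-negative pairs $(R,R_3)$ that satisfy, for some $0\le\rho\le1/\sqrt2$,
$$
R\le C\big(g^2(1-2\rho^2)\big), \tag{16a}
$$
$$
2R\le C(g^2)+C(1+a^2), \tag{16b}
$$
$$
R_3\le C\big(b^2(1-2\rho^2)\big), \tag{16c}
$$
$$
R+R_3\le C\big(b^2(1-\rho^2)\big), \tag{16d}
$$
$$
2R+R_3\le C(a^2+b^2+2ab\rho). \tag{16e}
$$

**Theorem V.1.** *Consider the symmetric Gaussian cMACr without cross-reception, with $g^2\ge2$ and arbitrary $a,b>0$.*

1. *If $(R,R_3)\in\mathcal C_{\rm s}$, then $\big((R-\frac1{2\log g^2})^+,R_3\big)\in\mathcal R^*$.*
2. *If $(R,R_3)\in\mathcal R^*$, then $\big((R-2g^{-2/5})^+,R_3\big)\in\mathcal C_{\rm s}$.*

*Proof.* Both sets satisfy $R_3\le C(b^2)$ and contain every pair $(0,R_3)$ with $0\le R_3\le C(b^2)$. We may therefore assume that the reduced rate is positive.

*Part 1.* Apply Proposition IV.2 to $(R,R,R_3)$, and let $\bar\rho=|\rho_1+\rho_2|/2\le1/\sqrt2$. We have
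$$
\rho_1^2+\rho_2^2\ge2\bar\rho^2,\qquad\max_k\rho_k^2\ge\bar\rho^2,\qquad\min_k\rho_k\le\bar\rho .
$$
Hence (9a)–(9c) give (16c)–(16e) at $\bar\rho$. Inequality (9e) gives (16b), since $1+2g^2+a^2(1+g^2)\le(1+g^2)(2+a^2)$.

Take $L=\lfloor\log g^2\rfloor\ge1$ and $\rho=\bar\rho\sqrt{L/(L+1)}$. By (10) and the weighted arithmetic–geometric mean inequality,
$$
2^{2R}\le\big(\tfrac12+g^2(1-2\bar\rho^2)\big)^{\frac L{L+1}}(2g^2)^{\frac1{L+1}}
\le2^{\frac1{L+1}}\big(1+g^2(1-2\rho^2)\big).
$$
So $R-\frac1{2(L+1)}$ satisfies (16a) at $\rho$.

Replacing $\bar\rho$ by $\rho$ relaxes (16c) and (16d). It lowers the right side of (16e) by at most $\frac14\log(1+1/L)\le\frac1{L+1}$, which the same reduction of $R$ covers. The claim follows because $L+1>\log g^2$.

*Part 2.* Suppose first that $2^R>g^{2/5}$. Then $R>2g^{-2/5}>2^{1-R}$, which forces $R>1$. Lemma V.1 applies, with a loss of $1.8\cdot2^{-R}<2g^{-2/5}$.

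If $2^R\le g^{2/5}$, we use DF. By [1, Prop. IV.1], a triplet is in $\mathcal C$ if
$$
\sum_{j\in\mathcal I}R_j\le I(X_{\mathcal I};Y_3|U_1,U_2,X_{\mathcal I^c},X_3),\qquad
\sum_{j\in\mathcal I}R_j+R_3\le I(X_{\mathcal I},X_3;Y_k|X_{\mathcal I^c},U_{\mathcal I^c})
$$
for all $\mathcal I\subseteq\{1,2\}$ and $k=1,2$, under a distribution $p(x_1,u_1)p(x_2,u_2)p(x_3|u_1,u_2)$ that meets the power constraints. Let $\tau=\frac12g^{-2/5}\le\frac12$. With independent standard normal $U_j,X_j',V$, choose
$$
X_j=\sqrt{1-\tau}\,U_j+\sqrt\tau X_j',\qquad X_3=\rho(U_1+U_2)+\sqrt{1-2\rho^2}\,V .
$$
The relay constraints reduce to $2R\le C(2\tau g^2)$, which holds because $2\tau g^2=g^{8/5}\ge2^{4R}$. The receiver constraints reduce to (16c), (16d), and (16e) with $\rho\sqrt{1-\tau}$ in place of $\rho$ in the last. This change costs at most $\frac14\log\frac1{1-\tau}\le\tau/2$, which the stated reduction of $R$ covers. ∎

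**Remark V.1.** Constraint (16a) is the value of (2a) for jointly Gaussian variables with $X_j=\sqrt2\rho\,U_j+\sqrt{1-2\rho^2}X_j'$ and $X_3=(U_1+U_2)/\sqrt2$. In this sense, the theorem confirms asymptotically, for the symmetric Gaussian sum rate, the price of coherence suggested by [1]. The DF sum-rate constraint is replaced by the cut-set constraint (16b). We do not know whether the bound (2) holds exactly for Gaussian channels.

For unequal rates, we obtain a small constant plus a term that decays with the smaller rate.

**Proposition V.2.** *Consider the symmetric channel with arbitrary $a,b,g>0$. Suppose that a non-negative triplet satisfies (9) for some $\rho_1^2+\rho_2^2\le1$, and that $r=\min\{R_1,R_2\}\ge2$. Then $(R_1-d,R_2-d,R_3)\in\mathcal C$ for $d=0.03+2^{1-r}$.*

*Proof.* Let $\bar\rho=(\min\{\rho_1,\rho_2\})^+\le1/\sqrt2$ and $\rho=\bar\rho/\sqrt{2(1-\bar\rho^2)}\le\bar\rho$. The first three inequalities of (15) follow from (9d), (9e) and (9b). By (9c) and $2ab\le a^2+b^2$, the fourth is violated by at most $\frac12\log\frac{1+\bar\rho}{1+\rho}$. Since $\rho\ge(\bar\rho+\bar\rho^3/2)/\sqrt2$,
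$$
\bar\rho-1.08\rho\le0.24\bar\rho-0.38\bar\rho^3<0.08 .
$$
The violation is therefore at most $\frac12\log1.08<0.06$. Lower both source rates by $0.03$ and apply Lemma V.1, noting that $1.8\cdot2^{0.03}<2$. ∎

### Numerical examples

Let $R_3=0$, and let $R_{\rm s}$ be the largest $R$ with $(R,0)\in\mathcal C_{\rm s}$. The DF rate is at most $\frac12C(2g^2)$. A scheme whose relay input is uncorrelated with the source inputs has rate at most $\frac12C(a^2+b^2)$, by (9c). This limit applies to CF, to single-letter noisy network coding and to the lattice scheme of [2].

The first example is the setting of [1, Fig. 3], with $\gamma^2=1$ and $\eta^2=10$, at $P_1=P_2=P_3=30$ dB. Here $a^2=g^2=10^3$ and $b^2=10^4$. We use Proposition IV.1 with $\alpha=1/8$ and $\beta=1/80$, and (9c) with $\min_k\rho_k\le1/\sqrt2$.

The second example has $a^2=b^2=g^4/12$ and $g\to\infty$, so that both hops limit the rate. Only (16a) and (16e) are active, and Theorem V.1 gives
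$$
R_{\rm s}=\log g+\tfrac12\log\max_\rho\min\Big\{1-2\rho^2,\sqrt{\tfrac{1+\rho}6}\Big\}+o(1)=\log g-\tfrac12+o(1).
$$
The maximum is attained at $\rho=1/2$. The cut-set bound and the Gaussian outer bound of [1, Prop. V.1] allow $(1-2\rho^2)/(1-\rho^2)$ in place of $1-2\rho^2$. With this change, the minimum exceeds $0.511$ at $\rho=0.57$.

| Bits per channel use | First example | Second example, up to $o(1)$ |
|---|---|---|
| DF | at most $2.742$ | at most $\frac12\log g+0.25$ |
| Uncorrelated inputs | at most $3.357$ | at most $\log g-0.646$ |
| **Capacity $R_{\rm s}$** | **between $3.466$ and $3.480$** | **$\log g-0.5$** |
| Gaussian outer bound of [1] | at least $3.479$ | at least $\log g-0.485$ |

In the first example, the gap between the bounds falls from about $0.12$ bit to less than $0.014$ bit. In the second, both the earlier schemes and the earlier Gaussian outer bound stay a non-vanishing distance from capacity.

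## VI. Conclusions

A relay that decodes only a sum can still transmit coherently with two independent sources. For the symmetric Gaussian cMACr without cross-reception, this scheme, together with DF at low rates, attains the optimal trade-off between the source sum rate and the relay rate up to a gap that vanishes as the source–relay SNR grows. The gap is uniform in the other links. The matching converse comes from the entropy power inequality and does not use the earlier general outer bound, which fails on some discrete channels.

The exact capacity at finite SNR remains open, as does a uniformly vanishing gap for unequal rates or unequal source powers. By Proposition III.1, so does the capacity region for orthogonal source–relay channels that depend on the relay input.
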